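# Compressing a Multitasking Problem: An Approximation Scheme for Bandit Superprocesses with Arms of Bounded Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bandit superprocess, an agent divides its attention among $k$ independent Markov decision processes, called arms. If each arm has $n$ states, the joint problem has $n^k$. We prove that for near-optimal planning the exponential dependence on $k$ can be removed.

Any superprocess whose arms have at most $n$ states and rewards in $[0,1]$ can be replaced by one decision process whose size depends only on $n$ and $\epsilon$. The replacement changes the normalized optimal value by at most $\epsilon$, whatever further tasks are added. The arms may be distinct and cyclic, and the discount factor may be arbitrarily close to 1. Consequently, when rewards are nonnegative and all arms but one have at most $n$ states, a policy worth $1-\epsilon$ times the unrestricted optimum can be computed in time $F(n,\epsilon)$ times a fixed polynomial in the input length. The function $F$ is computable but far too large for practical use.

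For nonnegative rewards and arms of any size, we also show that the fluid relaxation exceeds the optimum by at most the largest stand-alone value of a single arm in any state.

## 1 INTRODUCTION

Whoever works on one project delays all the others. The right way to run a project therefore depends on everything else that is waiting to be done.

The bandit superprocess (BSP) of Nash [1973] models this dependence. An agent holds $k$ independent Markov decision processes (MDPs) and advances one per step while the rest stay frozen. If no arm offers a choice of action, the problem is a multi-armed bandit, and Gittins indices solve it with work linear in $k$. With choices, the best action in one arm can depend on the states of all the others.

Hadfield-Menell and Russell [2015] ask whether planning can be done substantially faster than by solving the product of the arms. Their branch-and-bound algorithm scales almost linearly in $k$ on a domain with many small arms, but it comes with no running-time guarantee. They also observe that an ordinary decision problem is usually one arm of a larger, unstated BSP. This raises a second question: how much must one know about the other tasks to solve that problem well?

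We answer both questions, to any fixed accuracy, for arms with a bounded number of states. There are three contributions.

First, we prove a compression theorem (Theorem 1). With bounded rewards, any number of $n$-state arms can be summarized by one member of a finite library that depends only on $n$ and $\epsilon$. The same summary is accurate to within $\epsilon$, in normalized value, alongside every other task of any size.

Second, we derive an efficient polynomial-time approximation scheme (Theorem 2). It applies to nonnegative rewards and allows one arm of arbitrary size in addition to the $n$-state arms. The discount factor is part of the input, written in binary. The benchmark is the optimal policy, which may interrupt and resume arms without limit.

Third, for nonnegative rewards and arms of any size, we show that a linear relaxation is accurate up to the value of one task (Theorem 3). This is a counterpart of the mean value theorem for sums of games, a subject that Hadfield-Menell and Russell suggested should be related to BSPs.

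Compression faces two obstacles. When $\gamma$ is near 1, a cyclic arm can be resumed an enormous number of times, so any fixed rounding error might accumulate. In addition, many individually negligible arms can matter collectively, since each may turn into an important one. Lemmas 2 and 3 address these obstacles in turn.

## 2 RELATED WORK

Gittins [1979] solved the multi-armed bandit. Whittle [1980] extended the solution to BSPs in which every arm has a dominating policy, a condition examined further by Glazebrook [1982]. Brown and Smith [2013] used Whittle's integral as an upper bound for general BSPs. Hadfield-Menell and Russell [2015] realized that bound as the value of a relaxed bandit. Their Theorem 2 summarizes the context of an arm by a mixture of retirement rewards when no arm has choices. Our Theorem 1 is an approximate counterpart for arms with choices.

Constant-factor guarantees are known for related models. Ma [2018] treats finite horizons. For selection with costly information, where the arms are acyclic MDPs, see Chawla et al. [2024] and Bowers et al. [2025]. Chawla et al. [2025] obtain the factor $1-1/e$ in that model.

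The closest earlier results are approximation schemes for items that are used once. These include the stochastic dynamic programs of Fu et al. [2018], the probing problems of Segev and Singla [2021], and Pandora's problem with nonobligatory inspection [Fu et al., 2023, Beyhaghi and Cai, 2023, Beyhaghi et al., 2026]. They do not cover cyclic arms that can be resumed indefinitely. Conversely, they allow costs or constraints that we do not treat.

We borrow several ideas:

- Grouping rare events into blocks and approximating them by Poisson variables comes from Bhalgat et al. [2011], Li and Yuan [2013], and Fu et al. [2018].
- Separating large summands from small ones follows Daskalakis and Papadimitriou [2015].
- Choosing an empty range of scales is familiar from regularity arguments [Alon et al., 2000].
- Grouping states by time scale is in the spirit of Freidlin and Wentzell [1984].

Theorem 3 is modeled on the bounds of Milnor [1953] and Hanner [1959]. Its proof adapts the list-scheduling analysis of Möhring et al. [1999]. Glazebrook and Wilkinson [2000] give additive bounds for arms without choices on parallel machines.

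## 3 TECHNICAL BACKGROUND

### ARMS AND SUMS

We represent discounting as a chance that the episode ends.

**Definition 1.** *(Arm) An arm has finitely many states, a start state, and a finite, possibly empty, set of actions at each state. An action wins with probability $w$, loses with probability $\ell$, and moves to state $y$ with probability $P(y)$. A win or a loss ends the episode. We require that no policy can act forever with positive probability. The arm is* discounted *if $w+\ell>0$ for every action.*

In the sum $X+Z$, the agent acts in one summand at each step, and a win or loss in either ends the episode. The sum is again an arm, and we call $Z$ a *context* for $X$. The agent may always quit, which we treat as a losing action of the context. We write $V(X)$ for the largest probability of winning, and $X_x$ for $X$ started at $x$.

An MDP with rewards $r\in[0,1]$, transitions $T$ and discount factor $\gamma<1$ becomes a discounted arm through
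$$w=(1-\gamma)r,\qquad \ell=(1-\gamma)(1-r),\qquad P=\gamma T.$$
A BSP becomes the sum of its arms, and the probability of winning is $1-\gamma$ times the discounted reward. We use this normalization in Sections 3 and 4.

We rely on standard facts about finite transient MDPs [Puterman, 1994]. Episodes have finite expected length. An optimal stationary policy exists and can be found by linear programming. The value function is the least nonnegative function satisfying the Bellman inequalities.

### SESSIONS

**Definition 2.** *(Session) A session is a randomized, history-dependent policy for one arm that may stop at any time, including immediately. Its outcome $(w,\ell,P)$ lists the probabilities of winning, losing, and stopping in each state.*

The expected action counts of sessions are exactly the nonnegative solutions of the usual flow constraints. A session with a prescribed outcome can therefore be found by linear programming.

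We repeatedly use the following *simulation principle*. Observe a policy for $X+Z$ between two stopping times. Given the past, its behavior in $X$ has the law of a session. Indeed, a session can simulate $Z$ privately and stop if the simulated episode ends.

### RETIREMENT AND SURPLUS

Let $[\rho]$ be the arm with a single action that wins with probability $\rho$ and otherwise loses. Then $X+[\rho]$ is Whittle's retirement process. The *surplus* of a state is
$$S^\rho(x)=V(X_x+[\rho])-\rho\in[0,1].$$
The surplus of an arm is that of its start state. Every session from $x$ satisfies
$$S^\rho(x)\ \ge\ w-\rho(w+\ell)+\sum_yP(y)S^\rho(y).\tag{1}$$

**Lemma 1.** *(a) If $[\rho]$ is a summand of $Z$, then $V(Z)\le V(X_x+Z)\le V(Z)+S^\rho(x)$.*

*(b) If a set of arms has total surplus at least $\rho$, then running their optimal retirement sessions in turn wins with probability at least $\rho$.*

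*Proof.* (a) The agent can ignore $X$, which gives the first inequality. By Eq. 1 and $V(Z_z)\ge\rho$, the function $V(Z_z)+S^\rho(x)$ satisfies all Bellman inequalities of $X+Z$. This gives the second.

(b) This is the threshold argument of Samuel-Cahn [1984]. If session $i$ ends the episode with probability $q_i$, it wins with probability $S_i^\rho+\rho q_i$. With $Q=\prod_i(1-q_i)$, the total is at least $\rho(1-Q)+Q\sum_iS_i^\rho\ge\rho$. □

## 4 A BOUNDED SUMMARY FOR BANDIT SUPERPROCESSES

Inputs have rational data, $|M|$ denotes the binary length of $M$, and accuracy parameters are rationals in $(0,1]$. The degree of $\mathrm{poly}(\cdot)$ is an absolute constant.

**Theorem 1.** *(Compression) For every $n$ and $\epsilon$ there is a finite library of arms, computable from $n$ and $\epsilon$, with the following property. Let $M$ be a sum of any number of discounted arms, each with at most $n$ states. Then some library member $M^*$ satisfies, for every context $Z$:*

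1. *$V(M+Z)\le V(M^*+Z)+\epsilon$.*
2. *Every policy for $M^*+Z$ can be converted into a policy for $M+Z$ whose probability of winning is smaller by at most $\epsilon$.*

*The arm $M^*$ and the conversion do not depend on $Z$. They can be found in time $F(n,\epsilon)\,\mathrm{poly}(|M|)$ for a computable function $F$.*

We first compress a single arm, then a crowd of negligible arms, and finally split $M$ into parts of these two kinds.

### ROUNDING A SINGLE ARM

We round the outcomes of whole sessions, which avoids any reference to the length of the horizon.

**Definition 3.** *(Rounded Arm) Let $X$ be a discounted arm and $N$ a positive integer. The arm $X^{(N)}$ has the same states as $X$. Its actions at $x$ are all nonnegative vectors $(w,P)$ such that the entries are multiples of $1/N$, $\sum_yP(y)<1$, and some session from $x$ has an outcome with $w'\ge w$ and $P'\ge P$. The remaining probability is a loss.*

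For given $n$ and $N$ there are finitely many rounded arms, and $X^{(N)}$ can be computed by linear programming.

The arm $X$ can emulate $X^{(N)}$ at no loss. It runs the witnessing session. On stopping at $y$, it continues with probability $P(y)/P'(y)$ and otherwise quits. The next lemma gives the other direction.

**Lemma 2.** *For every $n$ and $\alpha\in(0,1]$ there is a computable $N$ such that*
$$V(X_x+Z)\le V(X^{(N)}_x+Z)+\alpha$$
*for every discounted arm $X$ with at most $n$ states, every state $x$, and every context $Z$.*

*Proof.* Put $d_0=1$ and $d_{j+1}=\alpha^3d_j^2/(400n^5)$. Choose $N$ so that $\theta=(n+1)/N\le d_{n^2}$. Let $v(x,z)$ be the value function of $X^{(N)}+Z$. Every session of $X$ from $x$ satisfies
$$v(x,z)\ \ge\ w+\sum_yP(y)v(y,z)-\theta.\tag{2}$$
This is trivial if the session never acts. Otherwise $\sum_yP(y)<1$, and rounding its outcome down gives an action of $X^{(N)}$.

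*Clusters.* Let $\omega(x,y)$ be the largest probability that a session from $x$ stops at $y$. Put $D(x,y)=1-\omega(x,y)\omega(y,x)$. Concatenating sessions shows that $D$ obeys the triangle inequality. Eq. 2 gives $|v(x,z)-v(y,z)|\le D(x,y)+\theta$.

Since $D$ takes fewer than $n^2$ positive values, some interval $(d',d]=(d_{j+1},d_j]$ with $j<n^2$ contains none of them. As $2d'\le d$, the relation $D\le d'$ is an equivalence. Call its classes *clusters*. Fix a representative $\bar x$ in each, and set $u(x,z)=v(\bar x,z)$. Then $|u-v|\le2d'$, so $u$ satisfies Eq. 2 with $5d'$ in place of $\theta$.

Run an optimal policy for $X+Z$, with states $(x_t,z_t)$. Call a step of $X$ *major* if it changes cluster or ends the episode. After a step from $x$ to a state $y$ in another cluster, the same transition occurs again with probability at most $\omega(y,x)\omega(x,y)<1-d$. The expected number of major steps is therefore at most $(n^2-n)/d+1\le n^2/d$.

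*Pieces.* For each state $y$, let $U_t(y)=u(y,z_t)$. Set it to the final payoff if $Z$ ends the episode, and freeze it if $X$ does. By the Bellman inequalities for the actions of $Z$, this is a supermartingale with values in $[0,1]$.

Let $\eta=\alpha d/(4n^2)$. Divide time into pieces, starting a new piece whenever some $U_t(y)$ has moved by more than $\eta$ since the current piece began. If $U$ and $U'$ are the values of one coordinate at successive division times, then
$$\mathbb E(U'-U)^2\le\mathbb E\big[(1-U')^2-(1-U)^2\big].$$
For each coordinate, the right sides sum to at most 1. The expected number of pieces is thus at most $1+n/\eta^2\le 2n/\eta^2$.

*Drift.* Consider $u(x_t,z_t)$, replaced by the payoff when the episode ends. Steps of $Z$ have nonpositive drift. A step of $X$ has drift $b_t(z_t)$, where
$$b_t(z)=w-(w+\ell)u(x_t,z)+\sum_yP(y)\big(u(y,z)-u(x_t,z)\big).$$
Terms with $y$ in the cluster of $x_t$ vanish. Hence, if $z$ is the state of $Z$ at the start of the piece, $|b_t(z_t)-b_t(z)|$ is at most $2\eta$ times the probability that the step is major.

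With $z$ held fixed, the terms $b_t(z)$ telescope in expectation over the piece. The steps of $X$ in a piece form a session, so the conditional expectation of their sum is at most $5d'$. Therefore
$$V(X_x+Z)\le v(x,z_0)+2d'+\frac{2\eta n^2}{d}+\frac{10nd'}{\eta^2}\le v(x,z_0)+\alpha.\qquad\square$$

### SUMMARIZING A CROWD

Fix a finite alphabet $E$ consisting of *win*, *loss*, and some arms. Emitting win or loss ends the episode. Emitting an arm adds a fresh copy of it to the sum.

**Definition 4.** *(Crowd) A source is defined like an arm, except that each action either moves to a state or emits a letter of $E$. After emitting, the source is dead and has no actions. Let $G_i(x)$ be the largest probability that a session of source $i$ from $x$ emits. A crowd is a finite sum of sources. It is $(\mu,H)$-light if $G_i(x)\le\mu$ for all $i$ and $x$, and the values $G_i$ at the start states sum to at most $H$.*

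**Definition 5.** *(Menu) The only menu of depth 0 is empty. A menu of depth $r$ is a finite set of options $(\beta,T')$, where $\beta$ is a subprobability vector on $E$ and $T'$ is a menu of depth $r-1$. Playing the option emits $e$ with probability $\beta(e)$ and otherwise emits nothing. In either case the menu becomes $T'$.*

A menu is thus a tree whose edges are options. Crowds and menus are themselves arms, once the emitted arms are included in their state.

**Lemma 3.** *For all $E$, $H\ge1$ and $\epsilon$, one can compute $\mu>0$ and a finite set of menus with the following property. For every $(\mu,H)$-light crowd $C$, some menu $T$ in the set satisfies $V(C+Z)\le V(T+Z)+\epsilon$ for all $Z$. Moreover, every policy for $T+Z$ can be carried out in $C+Z$ with loss at most $\epsilon$. The menu and the conversion can be found in time $\mathrm{poly}(|C|)$ times a computable function of $|E|$, $H$ and $\epsilon$.*

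*Proof.* Put $m=|E|$ and $L=\lceil4H/\epsilon\rceil$. Choose an integer $R$ so that $\eta=L/R$ satisfies $13mL\eta\le\epsilon/4$. Put $g=\epsilon/(8mR)$.

We allow only vectors $\beta$ whose entries are multiples of $g$ and whose sum $|\beta|$ is at most $2\eta$. Let $A$ be the resulting number of possible options of depth at most $R$. Choose $\mu\le\eta$ so that
$$2A\mu(H+1)R^3/g^2\le\epsilon/4,\qquad (A+1)^R\mu H\le\epsilon/2.$$

*Step 1: the menu.* A *plan* for a menu tells each source which session to run on each edge, as a function of that source's own history. Let $f_i(o,e)$ be the probability that source $i$ emits $e$ on edge $o$, when it alone is run along the path to $o$. The plan has *error* at most $\xi$ if
$$\Big|\sum_if_i(o,e)-\beta_o(e)\Big|\le\xi\quad\text{for all }o,e.$$
Finding such a plan is a linear program. It has flow constraints for each source and edge, and the stopping distribution on an edge is the starting distribution on each of its children.

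Let $\xi_r=g(1+r/R)$. For a joint state $x$ of the crowd, let $T_0(x)$ be empty. Let $T_r(x)$ consist of all depth-$r$ options that, taken alone as a menu, have a plan from $x$ with error at most $\xi_r$. Different options at the root can be planned separately, so $T_r(x)$ itself has such a plan. We take $T=T_R(x)$ at the start state.

*Step 2: carrying out a policy.* When the policy plays an option, run every source's planned session. Report the emission if there is one, and quit if there are several.

For the analysis, generate in advance the outcomes of every source on all edges. Count the episode as lost if any option played has several emissions. We use the inequality of Le Cam [1960] in its multitype form. Suppose independent trials each produce at most one labeled event, with probabilities $p_i$. Then the counts by label are within total variation $\sum_ip_i^2$ of independent Poisson counts with the same means.

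Along a fixed path of $T$, this distance is at most $\mu H$. The event that the policy plays exactly that path and wins depends only on the counts along the path and on independent randomness. There are at most $(A+1)^R$ paths. Passing to independent Poisson counts on all edges therefore changes the probability of winning by at most $\epsilon/2$.

On one edge, these Poisson counts are within total variation $|\beta|^2+2gm$ of the option's own emission law. Over $R$ edges, this costs at most $4L\eta+2Rgm\le\epsilon/2$.

*Step 3: rounds.* It remains to bound $V(C+Z)$. Write a state as $s=(z,x)$. Here $x$ is the state of the crowd, and $z$ records everything else, including emitted arms. Call $z$, and also $s$, *final* if the episode has been won or lost. Let $s\oplus e$ be the result of applying the emission $e$ to $z$, with $s\oplus e=s$ for final $s$. Let $V(s)$ be the optimal value.

Define a *round* from $s_0$ as follows. At each state take an optimal action, but suppress any emission: the source dies and $z$ is unchanged. Let $p_t(e)$ be the conditional probability that step $t$ emits $e$, and let $a_t=|p_t|$. Both are zero for steps outside the crowd. Stop at the first time $\tau$ at which $s_\tau$ is final or $\sum_{t<\tau}a_t\ge\eta$.

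Put $h=\sum_{t<\tau}p_t$, so that $|h|\le2\eta$. The result of the round, $s^+$, is $s_\tau\oplus e$ with probability $h(e)$, and $s_\tau$ otherwise. Let $\Omega(s)=\sum_{e\ne\text{loss}}V(s\oplus e)\in[0,m]$. We claim that
$$V(s_0)\le\mathbb EV(s^+)+2\eta\big(\Omega(s_0)-\mathbb E\Omega(s^+)\big)+11m\eta^2.\tag{3}$$

Removing one source lowers a value by between 0 and $\mu$, since a simulated copy can replace it unless it emits. Write $\mathbb E_t$ for expectation given the past. The Bellman equation gives
$$V(s_t)\le\mathbb E_tV(s_{t+1})+\sum_ep_t(e)\big(V(s_t\oplus e)-V(s_t)\big)+\mu a_t.$$
Summing over the round,
$$V(s_0)\le\mathbb E\Big[V(s_\tau)+\sum_{t<\tau}\sum_ep_t(e)\big(V(s_t\oplus e)-V(s_t)\big)\Big]+2\eta^2.$$
If $s_t$ is replaced by $s_\tau$ inside the double sum, the expectation becomes $\mathbb EV(s^+)$. We bound the cost of this replacement.

The Bellman equation also gives $|V(s_t)-\mathbb E_tV(s_{t+1})|\le a_t$. Hence $|V(s_t)-\mathbb E_tV(s_\tau)|\le2\eta$, and replacing $V(s_t)$ costs at most $4\eta^2$.

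Now fix $e$ and put $U_t=V(s_t\oplus e)$. If $e$ is loss, then $U_t=0\le U_\tau$ for $t<\tau$, and there is no cost. Otherwise,
$$\sigma_t=U_t+a_t-\mathbb E_tU_{t+1}\ge0.$$
For win, this holds because $U_t=1$. For an arm, it holds because the action taken is also available at $s_t\oplus e$, and suppression alters its outcome with probability $a_t$. Since $U_t-\mathbb E_tU_\tau\le\mathbb E_t\sum_{t\le t'<\tau}\sigma_{t'}$, we obtain
$$\mathbb E\sum_{t<\tau}p_t(e)(U_t-U_\tau)\le2\eta\,\mathbb E\sum_{t<\tau}\sigma_t\le2\eta\,(U_0-\mathbb EU_\tau+2\eta).$$
Sum over $e\neq\text{loss}$ and use $|\mathbb E\Omega(s^+)-\mathbb E\Omega(s_\tau)|\le2m\eta$. The second-order terms total at most $(8m+6)\eta^2\le11m\eta^2$, which proves Eq. 3.

*Step 4: the menu can follow a round.* Fix $1\le r\le R$, and let $\beta$ be $h$ rounded down to the grid. Call the round *bad* if $(\beta,T_{r-1}(x_\tau))\notin T_r(x_0)$. With $G(x)=\sum_iG_i(x_i)$, we claim that
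$$\Pr(\text{bad})\le2A\mu\,(G(x_0)+1)R^2/g^2.\tag{4}$$

Fix a depth-$r$ option $o\notin T_r(x_0)$. Let $b$ list the emission probabilities on $o$ and on all edges below it. The achievable vectors $\sum_if_i$ form a compact convex set whose sup-norm distance from $b$ exceeds $\xi_r$. By separation, there are weights $c$ with $\|c\|_1=1$ such that
$$c\cdot b>\Phi(x_0)+\xi_r,\qquad\text{where }\Phi(x)=\sum_i\varphi_i(x_i).$$
Here $\varphi_i(x_i)$ is the maximum of $c\cdot f_i$ over plans for source $i$ from $x_i$. These weights are fixed before the round begins.

We have $0\le\varphi_i\le G_i$. Let $c_0$ be the part of $c$ on the root edge. Prefixing one action to a plan shows that $\Phi(x_t)\ge c_0\cdot p_t+\mathbb E_t\Phi(x_{t+1})$. Thus
$$\Phi(x_0)\ge c_0\cdot h+\Phi(x_\tau)-Y_o,\qquad Y_o=\sum_{t<\tau}\big(\Phi(x_{t+1})-\mathbb E_t\Phi(x_{t+1})\big).$$

Suppose the round produces $(\beta,T_{r-1}(x_\tau))=o$. From $x_\tau$, the sources can idle on the root edge and then follow a plan for $T_{r-1}(x_\tau)$ with error at most $\xi_{r-1}$. Also $\|h-\beta\|_\infty\le\xi_{r-1}$. Hence $c_0\cdot h+\Phi(x_\tau)\ge c\cdot b-\xi_{r-1}$. This forces $Y_o>\xi_r-\xi_{r-1}=g/R$.

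To bound the variance of $Y_o$, let $\varphi$ and $\varphi'$ be the values of the active source before and after a step. Both lie in $[0,\mu]$, and $\mathbb E_t(\varphi-\varphi')+a_t\ge0$. The identity $(\varphi'-\varphi)^2=\varphi'^2-\varphi^2+2\varphi(\varphi-\varphi')$ then gives
$$\mathbb E_t(\varphi'-\varphi)^2\le\mathbb E_t(\varphi'^2-\varphi^2)+2\mu\big(\mathbb E_t(\varphi-\varphi')+a_t\big).$$
Summing over steps,
$$\mathbb EY_o^2\le\mu\,\mathbb E\Phi(x_\tau)+2\mu\big(\Phi(x_0)-\mathbb E\Phi(x_\tau)+2\eta\big)\le2\mu\,(G(x_0)+1).$$
Chebyshev's inequality and a union bound over $o$ prove Eq. 4.

Let $W_r(z,x)$ be the optimal value when the crowd is replaced by $T_r(x)$. In that system, the agent can perform a round with real moves in $z$ and a simulated crowd. If the round is not bad and the episode continues, it then plays $(\beta,T_{r-1}(x_\tau))$. Therefore
$$W_r(s_0)\ge\mathbb EW_{r-1}(s^+)-gm-\Pr(\text{bad}).\tag{5}$$

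*Step 5: summing over rounds.* Perform $R$ successive rounds from the start state, with results $s^1,\dots,s^R$. The Bellman inequality for the $G_i$ gives $\mathbb E[G(x_\tau)+|h|]\le G(x_0)$ in each round. So $\mathbb EG\le H$ at the start of every round, and the expected sum of $|h|$ over all rounds is at most $H$.

If $s^R$ is not final, every round had $|h|\ge\eta$. This has probability at most $H/(R\eta)\le\epsilon/4$. At final states, $V=W_0$. Summing Eqs. 3 and 5 and applying Eq. 4 gives
$$V(C+Z)-V(T+Z)\le\frac\epsilon4+2m\eta+11mL\eta+Rgm+\frac{2A\mu(H+1)R^3}{g^2}\le\epsilon.\qquad\square$$

### COMBINING THE TWO SUMMARIES

*Proof of Theorem 1.* Assume that $J=1/\epsilon$ is an integer. We prove the two statements with errors $6\epsilon$ and $2\epsilon$, which suffices after rescaling.

*Step 1: bounding the total surplus.* Put $K=2J$. Let $\lambda$ be the least element of $\{\epsilon,2\epsilon,\dots,1\}$ with $\sum_iS_i^\lambda\le K$. It exists because $S^1=0$.

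If $\lambda>\epsilon$, the total surplus at $\lambda-\epsilon$ exceeds $2J$. We can then greedily form $J$ disjoint groups of arms, each with surplus in $[1,2)$ at that level. If $\lambda=\epsilon$, take $J$ empty groups. By Lemma 1(b), each group alone wins with probability at least $\lambda-\epsilon$.

Let $M_j$ be $M$ without group $j$. Under an optimal policy for $M+Z$, some group produces the win with probability at most $\epsilon$. Simulating that group shows that
$$V(M+Z)\le\max_jV(M_j+[\lambda]+Z)+\epsilon.$$
Conversely, a policy for $M_j+[\lambda]+Z$ can run group $j$ in place of $[\lambda]$, losing at most $\epsilon$.

We compress each $M_j+[\lambda]$ separately, and let $M^*$ begin with a free choice of $j$. From now on we fix $j$, write $S=S^\lambda$, and include $[\lambda]$ in every context.

*Step 2: a gap between cold and hot states.* For rational $\Delta\in(0,1]$, define the following quantities in order:

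- $\Lambda=(K+2)/\Delta$ and $B=\Lambda/\epsilon$.
- $N$ is given by Lemma 2 with $\alpha=\epsilon/B$.
- $E$ consists of win, loss, and all discounted arms on at most $n$ states whose probabilities are multiples of $1/N$, with duplicate actions removed.
- $\mu$ is given by Lemma 3 with $H=(1+B)^nK$.
- $\delta(\Delta)=\min\{\Delta/2,\ \mu/(1+B)^n\}$.

Starting from 1 and iterating $\delta(\cdot)$ produces $nK/\epsilon$ disjoint intervals $(\delta(\Delta),\Delta]$. The surpluses of one arm's states meet at most $n$ of them. Hence, for some interval $(\delta,\Delta]$, the arms that meet it have total initial surplus at most $\epsilon$. Delete those arms. By Lemma 1(a), this costs at most $\epsilon$ in every context.

Every remaining state is *cold*, with $S\le\delta$, or *hot*, with $S>\Delta$. At most $K/\Delta$ arms start hot. Replace them by their rounded versions, at total cost at most $\alpha K/\Delta\le\epsilon$.

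*Step 3: turning the cold arms into sources.* For an arm that starts cold, its *event* is a win, a loss, or its first entry into a hot state, whichever comes first. Small surplus does not make the event rare, because gains and losses may nearly cancel. We enforce rarity by discarding arms at random.

Before its event, modify the arm as follows. At a state with $S(x)=0$, discard it. At any other state, consider an action with event probability $a$. With probability
$$\kappa=\frac{a}{a+BS(x)},$$
discard the arm instead of executing the action. The modified action has event probability
$$a'=(1-\kappa)a=BS(x)\,\kappa.\tag{6}$$
When the arm $X$ first enters a hot state $y$, let it emit $X^{(N)}_y$. The modified arm is a source over $E$, and $X$ can emulate it at no loss.

We show that these changes cost at most $2\epsilon$. Consider an intermediate system with the same discarding rule. In it, the first entry into a hot state loses with probability $1/B$ and otherwise continues with the original arm.

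Up to its event, each such arm performs a session of the original. By Eq. 1,
$$\Delta\Pr(i\text{ turns hot})\le S_i+\Pr(i\text{ ends the episode before turning hot}).$$
Only one arm can end the episode. The expected number of events under any policy is therefore at most $(K+1)/\Delta+1\le\Lambda$.

In the intermediate system, always take an action that is optimal in the unmodified problem with the discarded arms removed. Measure progress by the value function of that problem. By Lemma 1(a) and Eq. 6, a step loses in expectation at most $\kappa S(x)=a'/B$ through discarding, and at most $a'/B$ through the added loss. Discarding at zero surplus costs nothing. The total is at most $2\Lambda/B=2\epsilon$.

Every context is worth at least $\lambda\ge\epsilon$, so Lemma 2 gives
$$(1-1/B)\,V(X_y+Z)\le V(X_y+Z)-\epsilon/B\le V(X^{(N)}_y+Z).$$
Replacing an intermediate arm by its source thus lowers the value in no context: follow the old policy until the arm turns hot, and play optimally afterwards. Replacing the arms one at a time proves the bound.

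*Step 4: the crowd is light.* Fix a session of a source from a cold state $x$. List its cold states of positive surplus as $y_1,y_2,\dots$ in nondecreasing order of surplus. Let $h_l$ be the probability that the event occurs on a step taken at $y_l$. By Eq. 6,
$$h_l=BS(y_l)\Pr(\text{discarded at }y_l)\le BS(y_l)\Pr(\text{visits }y_l).$$
Stop the session when it first reaches one of $y_l,y_{l+1},\dots$, and apply Eq. 1 to the corresponding session of the original arm. This gives
$$S(y_l)\Pr(\text{visits }y_l)\le S(x)+\sum_{l'<l}h_{l'}.$$
By induction, $S(x)+\sum_{l'\le l}h_{l'}\le(1+B)^lS(x)$. Hence $G_i(x)\le(1+B)^nS(x)$, and the crowd is $(\mu,H)$-light.

*Step 5: the summary.* Replace the crowd by its menu from Lemma 3. What remains is $[\lambda]$, at most $K/\Delta$ rounded arms, and one menu. There are finitely many possibilities, and they can be listed from $n$ and $\epsilon$.

For statement 1, the errors are $\epsilon$ in Step 1, $2\epsilon$ in Step 2, $2\epsilon$ in Step 3, and $\epsilon$ here. For statement 2, only Step 1 and the menu incur a loss, of $\epsilon$ each. The construction consists of linear programs whose number and size are at most $\mathrm{poly}(|M|)$ times a computable function of $n$ and $\epsilon$. □

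## 5 AN APPROXIMATION SCHEME FOR BANDIT SUPERPROCESSES

Theorem 1 measures error against the largest possible payoff, which may far exceed the optimal value. We now obtain a relative guarantee. In Sections 5 and 6, values and retirement rewards are in the original units of discounted reward, and $V_i(x)$ is the value of arm $i$ alone.

**Theorem 2.** *Let $M$ be a BSP with nonnegative rewards and discount factor $\gamma<1$. Suppose every arm, with at most one exception, has at most $n$ states. Then a randomized finite-memory policy of value at least $(1-\epsilon)V(M)$ can be computed in time $F(n,\epsilon)\,\mathrm{poly}(|M|)$, for a computable function $F$.*

*Proof.* We first find the scale of the problem. Start from $\rho=\sum_iV_i(s_i)$, which we may assume is positive. Halve $\rho$ until
$$\sum_iS_i^\rho\le\rho\quad\text{and}\quad\sum_iS_i^{\rho/2}>\rho/2.$$
Since $S_i^\rho\ge V_i(s_i)-\rho$, this takes $O(1+\log k)$ halvings. Rescale rewards so that $\rho=1$. By Lemma 1(b), $V(M)\ge1/2$.

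Put $v_i(x)=1+S_i^1(x)$ and $\Pi(s)=\prod_iv_i(s_i)$. Let $\Pi_{-i}$ omit the factor for arm $i$. At the start state, $\Pi\le3$. An action of arm $i$ with reward $r$ satisfies
$$\Pi(s)\ge r\,\Pi_{-i}(s)+\gamma\,\mathbb E\Pi(s').\tag{7}$$
Because $\Pi_{-i}\ge1$, it follows that $V\le\Pi$ at every state. The same holds for every subset of the arms.

Let $L=\lceil16/\epsilon\rceil$, and call a state $y$ of arm $i$ *rich* if $v_i(y)>L$. No start state is rich. Restrict the agent so that, once an arm becomes rich, it plays that arm optimally forever. By Lemma 1(a) with $\rho=0$, the loss at that moment is at most the value of the other arms. This is at most $\Pi_{-i}\le\Pi/L$. By Eq. 7, the expected discounted loss is at most $3/L$.

In the restricted problem, an action with transition probabilities $T$ has effective reward
$$\tilde r=r+\gamma\sum_{y\text{ rich}}T(y)V_i(y),$$
and continuation weights $\tilde P(y)=\gamma T(y)$ on the states that are not rich. We have $\tilde r\le v_i(x)\le L$, and Eq. 7 holds for $\tilde r$ and $\tilde P$.

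Convert each restricted arm to the form of Definition 1 by setting $w=\tilde r/L^2$ and $P=(1-w)\tilde P$. The result is discounted. For any policy, $L^2$ times its probability of winning is at most its value in the restricted problem.

Conversely, follow an optimal policy of the restricted problem. At each step, the factor $1-w$ removes continuation value at most
$$w\,\Pi\le wL\,\Pi_{-i}=\tilde r\,\Pi_{-i}/L.$$
By Eq. 7, these amounts have expected sum at most $3/L$. Thus $L^2$ times the optimal probability of winning is at least $V(M)-6/L$.

Apply Theorem 1, with accuracy $1/L^3$, to the converted arms that have at most $n$ states. Let $Z$ be the converted exceptional arm, if there is one. Solve $M^*+Z$ exactly by linear programming and convert its policy back. The resulting value is at least $V(M)-8/L\ge(1-\epsilon)V(M)$. □

Any fixed number of large arms can be handled by first merging them into one. The degree of the polynomial then depends on that number.

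## 6 A MEAN VALUE BOUND FOR ARMS OF ANY SIZE

In the theory of Milnor and Hanner, the value of a sum of games differs from its mean value by at most the largest temperature of a component. BSPs obey a bound of the same form, with no restriction on the number of states.

**Definition 6.** *(Fluid Relaxation) A schedule for an arm is a randomized rule that, on each date $d=0,1,\dots$, either idles or takes one action, using only that arm's history. A family of schedules is feasible if the expected total number of actions on each date is at most 1. Its value is the expected sum of rewards, with date $d$ weighted by $\gamma^d$. Let $\bar V(M)$ be the supremum of this value.*

**Theorem 3.** *Let $M$ be a BSP with nonnegative rewards, and let $\Theta=\max_{i,x}V_i(x)$. Then*
$$\bar V(M)-\Theta\ \le\ V(M)\ \le\ \bar V(M).$$
*Moreover, running feasible schedules independently, and executing their actions in order of date, loses at most $\Theta$ relative to their value.*

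*Proof.* By simulation, any policy induces feasible schedules of the same value. This proves the upper bound.

Now execute feasible schedules in order of date, breaking ties by arm. Number the actions of arm $i$ by $j=0,1,\dots$, with dates $d_j$ and rewards $r_j$. For a fixed date $d$, the number of actions of other arms up to that date is independent of arm $i$ and has mean at most $d+1$. By Jensen's inequality, arm $i$ earns at least $\mathbb E\sum_j\gamma^{d_j+1+j}r_j$. Its shortfall is therefore at most
$$\mathbb E\sum_j\gamma^{d_j}(1-\gamma^{j+1})r_j\le(1-\gamma)\,\mathbb E\sum_l\gamma^{d_l}\sum_{j\ge l}\gamma^{j-l}r_j.$$
Here we used $1-\gamma^{j+1}=(1-\gamma)\sum_{l\le j}\gamma^{j-l}$ and $d_l\le d_j$.

Given the history when action $l$ is taken, the inner sum has expectation at most $\Theta$. By feasibility, the terms $\mathbb E\sum_l\gamma^{d_l}$ sum over all arms to at most $1/(1-\gamma)$. The total shortfall is at most $\Theta$. □

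For rewards in $[0,1]$, a time-indexed linear program finds schedules within $\epsilon$ of $\bar V$ in time polynomial in $|M|$, $1/(1-\gamma)$ and $\log(1/\epsilon)$. The guarantee is useful when no single task can ever be worth much compared with the whole.

An error of order $\Theta$ is unavoidable for this relaxation. Take $k$ arms whose first step pays nothing. After it, each pays 1 forever with probability $1/k$, and nothing otherwise. Then $\Theta=1/(1-\gamma)$ and $\bar V\ge\gamma^k\Theta$, while $V\le(1-(1-1/k)^k)\Theta$. Letting $\gamma\to1$ and then $k\to\infty$ leaves a gap of at least $(1/e-o(1))\Theta$.

## 7 CONCLUSION AND FUTURE WORK

For nonnegative rewards, arms of bounded size and a fixed accuracy, neither the number of arms nor the length of the horizon makes BSP planning intractable. The structural reason is that all such arms together behave, in every context, like one process of bounded size. For larger arms, the fluid relaxation is accurate up to the value of one task.

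Three questions remain. The first is the size of $F$. The number of menus grows as a tower in their depth, and the search for a gap iterates that bound. Our scheme is thus a result about complexity, and it does not compete with branch-and-bound in practice. The second is whether compression survives when several arms may be advanced at once, or when arms share other resources. The third is whether the bounds of Theorem 3 make branch-and-bound search faster on problems with many minor tasks.
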